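# The matrix–vector complexity of MAXBET

Claude

*Autonomous unpublished manuscript*

**Abstract** The MAXBET problem of multi-view canonical correlation analysis maximizes $\operatorname{tr}(X^{\mathrm T}AX)$ over a product of $m$ Stiefel manifolds with $\ell$ columns. The self-consistent-field (SCF) iteration aims at necessary conditions for a global maximizer, and these conditions are not sufficient. We determine how many matrix–vector products global optimality costs. Fix $m\ge2$ and $\ell\ge1$, and let $A$ have order $n$ and norm at most one. Up to constants and powers of $\log(1/\varepsilon)$, the randomized complexity of reaching the global maximum within $\varepsilon$ is
$$\varepsilon^{-\kappa}\log n,\qquad \kappa=\frac{(m-1)\ell(\ell+1)}4+\frac{\ell-1}2 .$$
The upper bound holds for all block sizes. The lower bound is unconditional and matches it when the blocks have comparable sizes exceeding a sufficiently large power of $1/\varepsilon$. It holds even if only one pair of off-diagonal blocks is unknown, so it also bounds the number of SCF sweeps with exact eigensolvers, restarts and subspace acceleration. For $m\ge3$, the same exponent governs the MAXDIFF problem, whose diagonal blocks vanish.

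**Keywords** MAXBET · Multi-view canonical correlation analysis · Self-consistent-field iteration · Stiefel manifold · Query complexity

**Mathematics Subject Classification** 90C20 · 90C26 · 65F15 · 68Q17

## 1 Introduction

Let $A=[A_{ij}]_{i,j=1}^m$ be a real symmetric matrix of order $n=n_1+\dots+n_m$, with $A_{ij}\in\mathbb R^{n_i\times n_j}$ and $n_i\ge\ell$. The MAXBET problem [5, 13] is
$$f_*=\max_{X\in\mathcal M}\{f(X):=\operatorname{tr}(X^{\mathrm T}AX)\},\qquad 
\mathcal M=\{[X_1;\dots;X_m] : X_i\in\mathbb R^{n_i\times\ell},\ X_i^{\mathrm T}X_i=I_\ell\}. \tag{1}$$
In applications, $A_{ij}$ is the covariance between views $i$ and $j$, and $X_i$ extracts $\ell$ features from view $i$. The variant with all $A_{ii}=0$ is called MAXDIFF, or multi-view partial least squares.

Ma, Shen, Wang, Zhang and Li [21] treat the regime $n\gg m\ell$. They show that a global maximizer solves a coupled nonlinear eigenvalue problem, and attack that problem by SCF sweeps. They accelerate the sweeps by projecting each view onto a small subspace, which produces a small MAXBET problem. Their Example 1 shows numerically that the necessary conditions can hold at a non-global point, already for $m=\ell=2$. This leaves a natural question. Can such a method be made global with a number of sweeps that barely depends on $n$, and how many sweeps are needed?

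We answer it in the matrix–vector model. An algorithm may be randomized and adaptive. It learns about $A$ only through products $x\mapsto Ax$, and all other computation is exact and is not counted. We normalize $\|A\|\le1$ and call $X\in\mathcal M$ an *$\varepsilon$-maximizer* if $f(X)\ge f_*-\varepsilon$. Put
$$d=\frac{m\ell(\ell+1)}2,\qquad D=d-\frac{\ell(\ell-1)}2,\qquad \kappa=\frac{D-1}2 .\tag{2}$$
Here $d$ is the number of Lagrange multipliers of (1), and $D$ is their number modulo simultaneous orthogonal similarity. For fixed $m\ge2$ and $\ell\ge1$, we prove the following bounds, up to powers of $\log(1/\varepsilon)$.

- An $\varepsilon$-maximizer can be found with $\varepsilon^{-\kappa}\log n$ products, by solving projected MAXBET problems whose order is bounded independently of $n$ (Theorem 2).
- If $n_{\min}=\min_i n_i$ exceeds a sufficiently large power of $1/\varepsilon$, then $\varepsilon^{-\kappa}\log n_{\min}$ products are necessary, even when only $A_{12}=A_{21}^{\mathrm T}$ is unknown. This also holds for MAXDIFF if $m\ge3$ (Theorem 4), and it bounds the number of SCF sweeps (Corollary 5.1).

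For one view, the Lanczos method achieves the exponent $1/2$ for every $\ell$. A second view changes the exponent to $(\ell^2+3\ell-2)/4$, which equals $2$ for $\ell=2$ and $32$ for $\ell=10$. For the maximal correlation problem, $\ell=1$, the exponent is $(m-1)/2$.

The main structural step is Theorem 3. Although the constraints of (1) are fixed, MAXBET can encode an arbitrary rectangular eigenvalue problem with $D-2$ parameters, with only a constant factor lost in the squared residual.

Earlier global results are of several kinds. For $m=2$ and $\ell=1$ there is a necessary and sufficient eigenvalue certificate [17]. Sufficient certificates and exact semidefinite relaxations are known under additional hypotheses [26, 28, 29]. For fixed $m$ and $\ell$, algebraic methods apply [4, 14], but their cost is polynomial in $n$ with a degree that grows with $d$. When $\ell$ is part of the input, even the one-block subproblem is NP-hard [24], which implies no bound on the number of products.

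Nearly linear time methods are known for the trust-region problem and its generalization with one quadratic constraint [8, 18, 19, 27]. Matrix–vector lower bounds are known for eigenvalues, low-rank approximation and linear systems [3, 6, 11, 25]. We know of no earlier upper or lower bound for general MAXBET of the kind proved here.

Section 2 gives a criterion for global optimality, and Section 3 turns it into a subspace method. Section 4 connects MAXBET with multiparameter eigenvalue problems. Section 5 proves the lower bound, and Section 6 concludes.

**Notation** The spectral norm is $\|\cdot\|$, the Euclidean or Frobenius norm is $|\cdot|$, and $[A,B]=AB-BA$. We write $\sigma_{\min}(R)=\min_{|v|=1}|Rv|$. For a symmetric operator $H$, the eigenvalues are $\lambda_1(H)\ge\lambda_2(H)\ge\cdots$, the number of positive ones is $\operatorname{ind}H$, and $H|_{\mathcal E}$ is the compression to a subspace $\mathcal E$.

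The $d$-dimensional space of $m$-tuples of symmetric $\ell\times\ell$ matrices is $\mathcal S$. We put $\mathbf e=(I,\dots,I)\in\mathcal S$, $\operatorname{tr}\Lambda=\langle\Lambda,\mathbf e\rangle$ and $b(X)=(X_i^{\mathrm T}X_i)_i$. All constants may depend on $m$ and $\ell$. The symbol $\tilde O$ also hides a power of $\log(1/\varepsilon)$.

## 2 A criterion for global optimality

For $\Lambda\in\mathcal S$, define a symmetric operator on $\mathbb R^{n\times\ell}$ by
$$H_\Lambda Z=AZ-[Z_1\Lambda_1;\dots;Z_m\Lambda_m].$$
Then $\langle Z,H_\Lambda Z\rangle=f(Z)-\langle\Lambda,b(Z)\rangle$ and $\|H_\Lambda-H_{\Lambda'}\|\le|\Lambda-\Lambda'|$. For every orthogonal $Q$,
$$H_{Q^{\mathrm T}\Lambda Q}(ZQ)=(H_\Lambda Z)Q.\tag{3}$$

Given subspaces $V_i\subseteq\mathbb R^{n_i}$ of dimension at least $\ell$, let $\mathcal V$ consist of all $Z$ such that the columns of each $Z_i$ lie in $V_i$. Maximizing $f$ over $\mathcal M\cap\mathcal V$ is the projected problem of [21, Section 6]. We denote its value by $f_{\mathcal V}$. Set
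$$k=2d+1,\qquad \mathcal K_c(\mathcal V)=\{\Lambda\in\mathcal S:\operatorname{tr}\Lambda=c,\ \operatorname{ind}(H_\Lambda|_{\mathcal V})\le k\}.$$

If $f_{\mathcal V}>c$, a maximizer $U$ satisfies $\langle U,H_\Lambda U\rangle>0$ for all $\Lambda$ of trace $c$. The next theorem shows that, for the converse, it suffices to test multipliers of bounded index. Its dimension count is in the spirit of rank bounds for semidefinite programs [22].

**Theorem 1** *If $f_{\mathcal V}<c$, then for every $U\in\mathcal V$ there is a $\Lambda\in\mathcal K_c(\mathcal V)$ with $\langle U,H_\Lambda U\rangle\le0$.*

*Proof* We may assume $U\ne0$. The subspace
$$\mathcal E=\{Y\in\mathcal V:\langle U,AY\rangle=0,\ U_i^{\mathrm T}Y_i+Y_i^{\mathrm T}U_i=0\text{ for all }i\}$$
has codimension at most $d+1$ in $\mathcal V$. For $X=\sqrt s\,U+Y$ with $s\ge0$ and $Y\in\mathcal E$, we have $f(X)=sf(U)+f(Y)$ and $b(X)=sb(U)+b(Y)$.

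For $\rho>0$, maximize $f(X)-\frac\rho2|b(X)-\mathbf e|^2$ over such $(s,Y)$. The maximum exists because the penalty is coercive. At a maximizer, put $\Lambda=\rho(b(X)-\mathbf e)$.

The derivative in $s$ gives $\langle U,H_\Lambda U\rangle\le0$. The second derivative in $Y$ shows that $H_\Lambda$ is nonpositive on those directions in $\mathcal E$ that annihilate the derivative of $b$ at $Y$. These directions have codimension at most $2d+1$ in $\mathcal V$, so $\operatorname{ind}(H_\Lambda|_{\mathcal V})\le k$.

Rescaling $X$ gives $f(X)=\langle\Lambda,b(X)\rangle$. Therefore
$$\operatorname{tr}\Lambda=f(X)-\rho|b(X)-\mathbf e|^2\le\sup_{Z\in\mathcal V}\{f(Z)-\rho|b(Z)-\mathbf e|^2\}.$$
The right side tends to $f_{\mathcal V}$ as $\rho\to\infty$, so $\operatorname{tr}\Lambda<c$ for large $\rho$. Add a positive multiple of $\mathbf e$ to make the trace equal to $c$. This only decreases $H_\Lambda$. □

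**Lemma 2.1** *Suppose that $A\succeq0$ or that all $A_{ii}=0$. Enlarging the views by zero rows and columns does not change $f_*$. With $O(1)$ products, a feasible point of the enlarged problem yields a feasible point of the original problem with no smaller value.*

*Proof* Deleting the added rows preserves $f$ and leaves blocks of norm at most one. The function $f$ is convex in each block. Hence replacing the blocks one at a time by an orthonormal polar factor of $(AX)_i$ does not decrease $f$. □

## 3 A subspace method with a global guarantee

Throughout, $m\ge2$. Replacing $A$ by $(A+I)/2$, we assume $0\preceq A\preceq I$. By Lemma 2.1, we may also assume that every $n_i$ exceeds a suitable constant.

We start with $\dim V_i=k+1$. To *add* $Z$ to $\mathcal V$ means to add the columns of each $Z_i$ to $V_i$.

Fix $c\in[0,m\ell]$. Every $\Lambda\in\mathcal K_c(\mathcal V)$ has $\Lambda_i\succeq0$, since a negative eigenvalue of $\Lambda_i$ would give $k+1$ positive directions supported in view $i$. Thus $|\Lambda|\le m\ell$. By (3), $\mathcal K_c(\mathcal V)$ is invariant under simultaneous orthogonal similarity, and each orbit meets the $(D-1)$-dimensional affine space
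$$\mathcal A=\{\Lambda\in\mathcal S:\operatorname{tr}\Lambda=c,\ \Lambda_1\text{ is diagonal}\}.$$

We repeatedly use the following consequence of Weyl's inequalities. If each of $p$ symmetric operators has at most $j$ eigenvalues above $\tau$, then any convex combination of them has at most $pj$.

**Lemma 3.1** *Let $j$ be fixed and $|\Lambda|=O(1)$. With $O(\varepsilon^{-1/2}\log(n/\varepsilon))$ products, one can compute a $j$-dimensional subspace $\mathcal E\subset\mathbb R^{n\times\ell}$ such that*
$$\lambda_j(H_\Lambda|_{\mathcal E})\ge\lambda_j(H_\Lambda)-j\varepsilon,\qquad 
\lambda_1(H_\Lambda|_{\mathcal E^\perp})\le\lambda_{j+1}(H_\Lambda)+j\varepsilon .$$
*The failure probability can be made smaller than any fixed power of $\varepsilon$.*

*Proof* For a positive semidefinite matrix of order $N$, $T$ Lanczos steps from a random vector give the largest eigenvalue to relative accuracy $\varepsilon$, except with probability at most $1.648\sqrt N e^{-\sqrt\varepsilon(2T-1)}$ [20].

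Apply this $j$ times to a shift of $H_\Lambda$, each time on the orthogonal complement of the previous Ritz vectors. By interlacing, their span satisfies $\operatorname{tr}(H_\Lambda|_{\mathcal E})\ge\sum_{i\le j}\lambda_i(H_\Lambda)-j\varepsilon$. Interlacing now gives the first inequality, and Ky Fan's principle for $j+1$ vectors gives the second. □

The method makes only polynomially many calls in $1/\varepsilon$ to this lemma. We assume below that all of them succeed.

### 3.1 Locating the multipliers

**Lemma 3.2** *Using $\tilde O(\varepsilon^{-\kappa}\log n)$ products and adding $\tilde O(\varepsilon^{1/2-\kappa})$ elements to $\mathcal V$, one can construct a compact convex set $\mathcal P\subset\{\operatorname{tr}\Lambda=c\}$ of norm $O(1)$, invariant under simultaneous orthogonal similarity, such that:*

(a) *$\mathcal K_c(\mathcal V)\subseteq\mathcal P$, for this and every larger $\mathcal V$;*

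(b) *for $\Lambda\in\mathcal P$, at most $dDk$ eigenvalues of $H_\Lambda$ exceed $C_1\varepsilon$.*

*Either $\mathcal P$ is empty or $\mathcal P\cap\mathcal A$ has interior in $\mathcal A$.*

*Proof* Let $\mathcal B\subset\mathcal A$ be the ball of radius $R=m\ell+1$ centered at $c\,\mathbf e/(m\ell)$. We test a point $\Lambda\in\mathcal B$ by applying Lemma 3.1 with $j=Dk+1$ and adding $\mathcal E$ to $\mathcal V$.

We *accept* $\Lambda$ if $\lambda_j(H_\Lambda|_{\mathcal E})\le\varepsilon$. In that case at most $Dk$ eigenvalues of $H_\Lambda$ exceed $(j+1)\varepsilon$.

Otherwise we *reject* $\Lambda$. Let $K$ be the convex hull of the points $\Lambda'\in\mathcal B$ with $\operatorname{ind}(H_{\Lambda'}|_{\mathcal E})\le k$. Carathéodory's theorem gives $\lambda_j(H_{\Lambda'}|_{\mathcal E})\le0$ on $K$. Hence a hyperplane through $\Lambda$ has the $\varepsilon$-neighborhood of $K$ on one side. It can be found from $\mathcal E$ and the compressed operators. Moreover, $K$ contains $\mathcal K_c(\mathcal V)\cap\mathcal A$ for every later $\mathcal V$.

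Following the approximation scheme of [7, 12], take a $\sqrt\varepsilon$-net on the concentric sphere of radius $2R$. It has $O(\varepsilon^{-(D-2)/2})$ points. For each net point $z$, start from $\mathcal B$ and repeatedly test the centroid $\Lambda$ of the current set. After a rejection, cut along the hyperplane just described. After an acceptance, keep the half-space $\langle\Lambda'-\Lambda,\Lambda-z\rangle\le0$.

Each cut multiplies the volume by at most $1-1/e$ [15]. After $O(\log(1/\varepsilon))$ cuts, the volume is less than that of an $\varepsilon$-ball.

Let $p\in\mathcal K_c(\mathcal V)\cap\mathcal A$. No rejection cuts the $\varepsilon$-ball around $p$, so some acceptance does. Thus, for every net point $z$, there is an accepted point $y$ with $|y-z|\le|p-z|+\varepsilon$.

Given a unit direction $\theta$, choose $z$ within $\sqrt\varepsilon$ of the point $p+R'\theta$ of the large sphere, where $R'\ge R$. Squaring the last inequality gives
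$$|y-p|^2-2R'\langle\theta,y-p\rangle-2\sqrt\varepsilon\,|y-p|\le O(\varepsilon).$$
Hence $\langle\theta,p\rangle\le\langle\theta,y\rangle+O(\varepsilon)$. Since $\theta$ is arbitrary, $p$ lies within $O(\varepsilon)$ of the convex hull of the accepted points.

Take the convex hull of the similarity orbits of all accepted points, and let $\mathcal P$ be its closed $O(\varepsilon)$-neighborhood in $\{\operatorname{tr}\Lambda=c\}$. Then (a) holds. Property (b) follows from (3) and Carathéodory's theorem. □

### 3.2 Capturing the eigenvectors

We use a covering theorem of Arya, da Fonseca and Mount [1]. Fix $h\ge2$ and $\lambda\ge2$, and let $K\subset\mathbb R^h$ be a convex body with centroid zero. Then $K$ is covered by $O(\varepsilon^{-(h-1)/2})$ centrally symmetric convex bodies whose $\lambda$-fold dilations about their centers lie in $(1+\varepsilon)K$.

Every centrally symmetric body lies in a concentric parallelotope contained in its $h$-fold dilation. Taking $\lambda=2h$, we obtain a covering by parallelotopes whose doubles lie in $(1+\varepsilon)K$. For $h=1$, a dyadic subdivision gives such a covering with $O(\log(1/\varepsilon))$ intervals.

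**Lemma 3.3** *Using $\tilde O(\varepsilon^{-\kappa}\log n)$ further products and adding $\tilde O(\varepsilon^{1/2-\kappa})$ elements, one can ensure the following. For $\Lambda\in\mathcal P$, every unit eigenvector of $H_\Lambda$ with eigenvalue at least $C_2\varepsilon$ lies within $\varepsilon$ of $\mathcal V$.*

*Proof* By (3), it suffices to treat $\Lambda\in\mathcal P\cap\mathcal A$. Cover this set by $\tilde O(\varepsilon^{-(D-2)/2})$ parallelotopes as above, and fix one of them, with center $\bar\Lambda$.

Its double lies within $O(\varepsilon)$ of $\mathcal P$. Apply Lemma 3.1 with $j=dDk$ at the vertices of the double, and let $\mathcal E$ be the sum of the resulting subspaces. Then $\dim\mathcal E=O(1)$. By convexity, for a suitable $C_2$,
$$H_\Lambda|_{\mathcal E^\perp}\preceq\tfrac12C_2\varepsilon I\quad\text{throughout the double.}$$

Split the range of eigenvalues into $O(\log(1/\varepsilon))$ intervals $[\tau_0,2\tau_0]$ with $\tau_0\ge C_2\varepsilon$. Put
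$$M(\Lambda,\tau)=(\tau I-H_\Lambda)|_{\mathcal E^\perp},\qquad M_0=M(\bar\Lambda,\tau_0).$$
The operator $M(\cdot,\tau_0)$ is affine and is at least $\tau_0I/2$ on the double. By central symmetry,
$$\tfrac12M_0\preceq M(\Lambda,\tau)\preceq\tfrac72M_0$$
for $\Lambda$ in the original parallelotope and $\tau\in[\tau_0,2\tau_0]$. Chebyshev approximation gives a polynomial $p$ of degree $O(\varepsilon^{-1/2})$ with $\frac12M_0^{-1}\preceq p(M_0)\preceq\frac32M_0^{-1}$.

Let $H_\Lambda U=\tau U$ and $|U|=1$. Write $U=U'+U''$ with $U'\in\mathcal E$ and $U''\perp\mathcal E$. If $\Pi$ projects onto $\mathcal E^\perp$, then $M(\Lambda,\tau)U''=\Pi H_\Lambda U'$. Consider the iteration
$$Y^{(0)}=0,\qquad Y^{(j+1)}=Y^{(j)}+\tfrac16p(M_0)\big(\Pi H_\Lambda U'-M(\Lambda,\tau)Y^{(j)}\big).$$
It contracts the error by $23/24$ in the norm defined by $M(\Lambda,\tau)$. It therefore approximates $U''$ within $\varepsilon$ after $O(\log(1/\varepsilon))$ steps.

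The iterate $Y^{(j)}$ is linear in $U'$ and is a polynomial of degree at most $j$ in the $D$ variables $(\Lambda,\tau)$. As in Taylor methods for parametric equations [9], run the recurrence on its coefficients. There are $\tilde O(1)$ of them, and computing them costs $\tilde O(\varepsilon^{-1/2})$ products. Add these coefficients and $\mathcal E$ to $\mathcal V$. Summing over all parallelotopes and intervals proves the lemma. □

### 3.3 The algorithm

> **Algorithm 1** Global subspace method for (1)
>
> 1. Set $c_-=0$ and $c_+=m\ell$, and store any feasible point.
> 2. Set $c=(c_-+c_+)/2$, and build $\mathcal V$ by Lemmas 3.2 and 3.3.
> 3. Solve the projected MAXBET problem globally. If $f_{\mathcal V}\ge c$, store its maximizer and set $c_-=c$. Otherwise set $c_+=c$.
> 4. Repeat from step 2 until $c_+-c_-\le\varepsilon$, and return the last stored point.

**Theorem 2** *Fix $m\ge2$ and $\ell\ge1$. For all $n_i\ge\ell$, all symmetric $A$ with $\|A\|\le1$, and $0<\varepsilon<1/2$, an $\varepsilon$-maximizer can be found with probability at least $2/3$ using $\tilde O(\varepsilon^{-\kappa}\log n)$ products. The projected problems have order $\tilde O(\varepsilon^{1/2-\kappa})$.*

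*Proof* We claim that $f_*\ge c+C_3\varepsilon$ implies $f_{\mathcal V}\ge c$, for a sufficiently large constant $C_3$. If $\mathcal P$ is empty, this follows from Theorem 1.

Otherwise, let $U$ maximize $\varphi(U)=\min_{\Lambda\in\mathcal P}\langle U,H_\Lambda U\rangle$ on the unit sphere of $\mathbb R^{n\times\ell}$, and put $\tau=\varphi(U)$. Testing a normalized global maximizer of (1) gives $\tau\ge(f_*-c)/(m\ell)$.

As $\Lambda$ ranges over the minimizers defining $\varphi(U)$, the vectors $H_\Lambda U-\tau U$ form a compact convex set orthogonal to $U$. This set contains zero, since otherwise a separating direction would increase $\varphi$ on the sphere. Thus $U$ is an eigenvector of some $H_\Lambda$, $\Lambda\in\mathcal P$, with eigenvalue $\tau$.

Lemma 3.3 supplies $\tilde U\in\mathcal V$ with $\varphi(\tilde U)\ge\tau-O(\varepsilon)>0$. Since $\mathcal K_c(\mathcal V)\subseteq\mathcal P$, Theorem 1 proves the claim.

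Consequently, the stored point always has value at least $c_-$, while $f_*\le c_++C_3\varepsilon$. There are $O(\log(1/\varepsilon))$ bisection steps. Forming a projected matrix takes $\sum_i\dim V_i$ products. Rescaling $\varepsilon$ by a constant completes the proof. □

## 4 Connection with multiparameter eigenvalue problems

Let $m\ge2$ and $g=D-2$. This section embeds a pencil $R(u)=R_0+\sum_{j=1}^gu_jR_j$ into MAXBET. The parameters $u_j$ will become coordinates of the Lagrange multipliers. Since those multipliers are matrices that need not commute, we first find a point near which they can be used as scalar parameters.

### 4.1 A rigid multiplier

**Lemma 4.1** *There exist $\Lambda^0,\beta\in\mathcal S$ such that:*

(a) *$\beta_i\succ0$ and $\beta_1-\beta_2\succ0$; if $m\ge3$, also $(m-1)(\beta_i+\beta_j)-\sum_k\beta_k\succ0$ for $i\neq j$;*

(b) *$\sum_i[\beta_i,\Lambda_i^0]=0$;*

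(c) *$\mathcal Q(Z):=\sum_i\langle Z,\beta_i(Z\Lambda_i^0-\Lambda_i^0Z)\rangle>0$ for every $Z\in\mathbb R^{\ell\times\ell}$ that is not a multiple of $I$.*

*Proof* Let $\Delta=\operatorname{diag}(1,\dots,\ell)$ and $F=I+\mathbf 1\mathbf 1^{\mathrm T}$. For $s>0$, consider the pairs
$$(b_1,b_2)=(F,\,-F\Delta-\Delta F),\qquad (M_1,M_2)=(\Delta^2-sF,\ \Delta).$$
The matrix $b_1M_1+b_2M_2=-sF^2-\Delta F\Delta$ is symmetric, so these pairs satisfy (b). Their quadratic form is
$$\mathcal Q(Z)=|F^{1/2}(\Delta Z-Z\Delta)|^2+s\langle Z,F(FZ-ZF)\rangle .$$
It is unchanged by adding a multiple of $I$ to $Z$.

The first term is nonnegative and vanishes exactly on diagonal matrices. On $Z=\operatorname{diag}(z)$, the second term is $\frac s2\sum_{a,b}F_{ab}^2(z_a-z_b)^2$. Hence $\mathcal Q$ is positive definite on traceless matrices when $s$ is small.

For small $s'>0$, set $\beta_1=(1+s')b_1$, $\beta_2=b_1+s'^2b_2$, and $\beta_i=b_1$ for $i\ge3$. Set
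$$\Lambda^0_1=\frac{M_1-M_2/s'^2}{1+s'},\qquad \Lambda^0_2=\frac{M_2}{s'^2},\qquad \Lambda_i^0=0\quad(i\ge3).$$
Then (a) holds. Also $\sum_i\beta_i\otimes\Lambda_i^0=b_1\otimes M_1+b_2\otimes M_2$, so (b) and (c) are preserved. □

By (c), only scalar matrices commute with all $\Lambda^0_i$. Thus
$$\mathcal D(Z)=\sum_i[[\Lambda_i^0,Z],\Lambda_i^0]$$
is negative definite on traceless matrices. It preserves skew-symmetry. It follows that $b\mapsto\sum_i[b_i,\Lambda_i^0]$ maps $\mathcal S$ onto the skew-symmetric matrices. Its kernel $\mathcal N$ therefore has dimension $D$, and it contains $\mathbf e$, $\beta$ and $\Lambda^0$.

Choose an orthonormal basis $E_1,\dots,E_g$ of $\mathcal N\cap\{\mathbf e,\beta\}^\perp$. Choose $E_0\in\operatorname{span}\{\mathbf e,\beta\}$ with $\langle E_0,\mathbf e\rangle=0$ and $\langle E_0,\beta\rangle=1$. For a small $\mu>0$ and $\eta=\mu^2$, define
$$\Lambda(u)=\Lambda^0+\eta\sum_{j=1}^g u_jE_j+\frac{\eta^2}{\mu}|u|^2E_0 .\tag{4}$$
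All these tuples have the same trace $c_0$.

### 4.2 Maximizers that encode joint eigenvectors

Let $B_1,\dots,B_g$ be real square matrices of norm at most one, acting on a space with first basis vector $e_0$. Put $J=I-2e_0e_0^{\mathrm T}$. Define $m$-tuples of matrices by
$$\begin{aligned}
L&=I\otimes\Lambda^0+\eta\sum_jB_j\otimes E_j+\frac{\eta^2}{\mu}\Big(\sum_jB_j^2\Big)\otimes E_0,\\
C^0&=e_0e_0^{\mathrm T}\otimes\mathbf e+\mu J\otimes\beta-\eta\sum_j(JB_j+B_j^{\mathrm T}J)\otimes E_j .
\end{aligned}$$
Implied constants never depend on the $B_j$ or on their order. Until $\mu$ is fixed in the proof of Lemma 4.4, they do not depend on $\mu$ either.

**Lemma 4.2** *For small $\mu$, there is a skew-symmetric $W$ with $\|W\|=O(\eta)$ such that, with $C_i=C_i^0+[I\otimes\Lambda_i^0,W]$, the matrix $\bar A=\sum_iC_iL_i$ is symmetric.*

*Proof* Let $\operatorname{tr}_\ell$ replace each $\ell\times\ell$ block by its trace. Let $\mathcal T$ be the space of skew-symmetric matrices annihilated by $\operatorname{tr}_\ell$.

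The matrix $\sum_iC_i^0(I\otimes\Lambda_i^0)$ is symmetric, because all coefficients of $C^0$ lie in $\mathcal N$. Also
$$\operatorname{tr}_\ell\sum_iC_i^0(L_i-I\otimes\Lambda_i^0)
=\eta^2\sum_j\big(JB_j^2-(JB_j+B_j^{\mathrm T}J)B_j\big)=-\eta^2\sum_jB_j^{\mathrm T}JB_j$$
is symmetric. Hence $\sum_i(C_i^0L_i-L_i^{\mathrm T}C_i^0)$ belongs to $\mathcal T$, and its norm is $O(\eta)$.

For every $E\in\mathcal N$ and every $B$, cyclicity of the trace gives
$$\operatorname{tr}_\ell\sum_i[I\otimes\Lambda_i^0,W](B\otimes E_i)=0,\tag{5}$$
where $E_i$ here denotes the $i$th component of $E$. Therefore the linear map
$$W\mapsto\sum_i\big([I\otimes\Lambda_i^0,W]L_i-L_i^{\mathrm T}[I\otimes\Lambda_i^0,W]\big)$$
preserves $\mathcal T$. It differs by $O(\eta)$ from the blockwise action of $\mathcal D$. The inverse of that action is bounded in spectral norm by a constant, because the blocks have fixed size. The required linear equation thus has a solution of norm $O(\eta)$. □

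For small $\mu$, the matrices $C_i$ are symmetric and satisfy $C_i\succeq c\mu I$ for a constant $c>0$. Given a vector $y$ and $u\in\mathbb R^g$, write
$$y_0=e_0^{\mathrm T}y,\qquad \omega=y^{\mathrm T}Jy,\qquad r_j=B_jy-u_jy,\qquad r=(r_1,\dots,r_g).$$
Then
$$L_i(y\otimes I)-(y\otimes I)\Lambda_i(u)=\eta\sum_jr_j\otimes (E_j)_i+\frac{\eta^2}\mu\Big(\sum_j(B_j+u_jI)r_j\Big)\otimes (E_0)_i .\tag{6}$$

**Lemma 4.3** *If $|y|,|u|=O(1)$, then*
$$(y\otimes I)^{\mathrm T}C_i(y\otimes I)=y_0^2I+\mu\omega\beta_i+O(\eta|\omega|+\eta|r|).$$

*Proof* Call the left side $b_i$, and put $W_y=(y\otimes I)^{\mathrm T}W(y\otimes I)$. Since $y^{\mathrm T}JB_jy=u_j\omega+O(|r|)$,
$$b_i=y_0^2I+\mu\omega\beta_i+[\Lambda_i^0,W_y]+O(\eta|\omega|+\eta|r|).$$
The symmetry of $\bar A$ and (6) give $\sum_i[b_i,\Lambda_i(u)]=O(\eta|r|)$. Substitute the expression for $b_i$ and use Lemma 4.1(b). This yields
$$\mathcal D(W_y)+O(\eta|W_y|)=O(\eta|\omega|+\eta|r|).$$
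As $W_y$ is skew-symmetric, it follows that $W_y=O(\eta|\omega|+\eta|r|)$. □

We now define a MAXBET objective. Use the linear coordinates
$$X_i=C_i^{1/2}(Y+\Xi_i),\qquad \sum_i\Xi_i=0,$$
and set
$$f_0(X)=\langle Y,\bar AY\rangle+2\sum_i\langle\Xi_i,C_iL_iY\rangle-\Psi(\Xi).\tag{7}$$
Here $\Psi$ is any form $\operatorname{tr}(\Xi^{\mathrm T}P\Xi)$ satisfying $\Psi(\Xi)\ge\mu^{-5}|\Xi|^2$ when $\sum_i\Xi_i=0$.

Write $Y=y\otimes I+Z$, where all $\ell\times\ell$ blocks $Z_a$ of $Z$ are traceless. Replacing $X$ by $XQ$ with $Q$ orthogonal, we may assume that the first block $Y_0$ is symmetric positive semidefinite.

**Lemma 4.4** *There is a choice of $\mu$, depending only on $m$ and $\ell$, with the following property. Let $X\in\mathcal M$ be normalized as above, and suppose $f_0(X)\ge c_0-\zeta^2$ with $0\le\zeta\le1$. Then $f_0(X)\le c_0$, and for some $u=O(1)$,*
$$|r|+|\omega|+|y_0-1|=O(\zeta).$$

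*Proof* We begin with rough bounds. Feasibility gives $|Y|+|\Xi|=O(\mu^{-1/2})$. Thus (7) and $f_0(X)\ge c_0-1$ imply $|\Xi|=O(\mu^2)$. Also
$$Y^{\mathrm T}C_iY=I+O(|\Xi|).\tag{8}$$
Taking traces in (8) gives $|Y_0|=O(1)$. Subtracting the traces for $i=1,2$ and dividing by $\mu$ gives
$$\langle Y,(J\otimes(\beta_1-\beta_2))Y\rangle=O(1).$$
Since $\beta_1-\beta_2\succ0$, we obtain $|Y|=O(1)$. Equation (8) now gives $Y_0=I+O(\mu)$. We may therefore choose
$$u_j=e_0^{\mathrm T}B_jy/y_0=O(1),\qquad\text{so that}\quad e_0^{\mathrm T}r_j=0 .$$

Next we control $Z_0$. Since $C_i-e_0e_0^{\mathrm T}\otimes I=O(\mu)$, Lemma 4.3 and (8) give
$$Y_0^2-I+\mu\omega\beta_i=O(\eta|\omega|+\varrho),\qquad \varrho:=\eta|r|+\mu|Z|+|\Xi| .$$
Subtracting the cases $i=1,2$ shows that $\mu|\omega|=O(\varrho)$. As $Y_0\succeq0$, it follows that
$$\mu|\omega|+|Z_0|+|y_0-1|=O(\varrho).\tag{9}$$

Consider the bilinear form
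$$\mathcal L(Y,Y')=\sum_i\langle Y,C_i(L_iY'-Y'\Lambda_i(u))\rangle .$$
It is symmetric by Lemma 4.2. The definitions of $C^0$ and $L$, together with (5), give
$$\begin{aligned}
\mathcal L(y\otimes I,y\otimes I)
&=\eta^2\sum_j\Big(y^{\mathrm T}J(B_j^2-u_j^2I)y-y^{\mathrm T}(JB_j+B_j^{\mathrm T}J)r_j\Big)\\
&=-\eta^2\sum_jr_j^{\mathrm T}Jr_j=-\eta^2|r|^2 .
\end{aligned}$$
By (6), $e_0^{\mathrm T}r_j=0$ and $\eta^2/\mu=\mu\eta$, we have $\mathcal L(Z,y\otimes I)=O(\mu\eta|r||Z|)$. Finally,
$$\mathcal L(Z,Z)=\sum_i\langle Z_0,[\Lambda_i^0,Z_0]\rangle-\mu\sum_aJ_{aa}\mathcal Q(Z_a)+O(\eta|Z|^2).$$
The first sum vanishes because $Z_0$ is symmetric. By Lemma 4.1(c), there is a constant $c'>0$ such that, for small $\mu$,
$$\mathcal L(Z,Z)\le-c'\mu|Z|^2+O(\mu|Z_0|^2).$$

Feasibility gives $c_0=\langle\Lambda(u),b(X)\rangle$. Hence
$$f_0(X)-c_0=\mathcal L(Y,Y)+2\sum_i\langle\Xi_i,C_i(L_iY-Y\Lambda_i(u))\rangle-\sum_i\langle\Xi_i,C_i\Xi_i\Lambda_i(u)\rangle-\Psi(\Xi).$$
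The two middle sums are $O\big((\eta|r|+|Z|+|\Xi|)|\Xi|\big)$. Insert the estimates above, bound $Z_0$ by (9), and apply Young's inequality. For sufficiently small $\mu$,
$$f_0(X)-c_0\le-\tfrac12\big(\eta^2|r|^2+c'\mu|Z|^2+\mu^{-5}|\Xi|^2\big).$$
Fix such a $\mu$. This inequality and (9) prove the lemma. □

### 4.3 The embedding

**Theorem 3** *Fix $m\ge2$ and $\ell\ge1$, and let $g=D-2$. There are constants $c,C>0$ and $c_1$ with the following property. Given $0<\xi\le1/2$ and $R_0,\dots,R_g\in\mathbb R^{p'\times p}$ of norm at most one, there is a MAXBET instance with $\|A\|\le C$ and $n_1=\dots=n_m\le C\xi^{-C}p$ such that:*

(a) *if $\sigma_{\min}(R(u))\ge\xi$ for all $|u|\le1/2$, then $f_*\le c_1-c\xi^2$;*

(b) *if $\sigma_{\min}(R(u))\le\xi^2$ for some $|u|\le1/16$, then $f_*\ge c_1-C\xi^4$;*

(c) *only $A_{12}=A_{21}^{\mathrm T}$ depends on the entries of the $R_j$, and a product with $A_{12}$ or $A_{21}$ takes $O(1)$ products with the $R_j$ and $R_j^{\mathrm T}$.*

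*The instance can be chosen positive semidefinite. If $m\ge3$, it can instead be chosen with zero diagonal blocks.*

*Proof* Let $q=\lceil\log_2(1/\xi)\rceil$. Take the $B_j$ to be the backward shifts on the truncated Fock space
$$\bigoplus_{i=0}^q(\mathbb R^g)^{\otimes i}\otimes\mathbb R^{1+p}.$$
Explicitly, if $y^{(i)}$ denotes layer $i$, then $(B_jy)^{(i)}$ is the $j$th slice of $y^{(i+1)}$, with $y^{(q+1)}=0$. The layers of the residual are
$$r^{(i)}=y^{(i+1)}-u\otimes y^{(i)}.\tag{10}$$

Write $y^{(0)}=(y_0,v)$, and let $v_j$ be the $\mathbb R^p$-component of the $j$th slice of $y^{(1)}$. Define $\mathcal Ry=R_0v+\sum_jR_jv_j$ and $\hat{\mathcal R}=\mathcal R\otimes I_\ell$. Take
$$f(X)=f_0(X)-\langle\hat{\mathcal R}C_1^{-1/2}X_1,\ \hat{\mathcal R}C_2^{-1/2}X_2\rangle,\tag{11}$$
with $\Psi(\Xi)=C'|\Xi|^2$ for a sufficiently large constant $C'$. Property (c) and the bounds on norm and size are immediate. We prove (a) and (b) with $c_1=c_0$.

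The added term in (11) is at most $-\frac12|\hat{\mathcal R}Y|^2+O(|\Xi|^2)$, and the last contribution can be absorbed into $\Psi$. Suppose $f(X)\ge c_0-\zeta^2$, where $\zeta=\sqrt c\,\xi$ and $c$ is small. Lemma 4.4 gives
$$|r|+|\omega|+|y_0-1|+|\mathcal Ry|=O(\zeta).$$
Here we used that $\mathcal Ry\otimes I$ is orthogonal to $\hat{\mathcal R}Z$.

If $|u|>1/2$, descending through (10) gives $|y^{(0)}|\le2^{q+2}|r|=O(\sqrt c)$. This contradicts $y_0=1+O(\zeta)$. Thus $|u|\le1/2$, and ascending through (10) gives
$$|y|\le\sqrt{4/3}\,|y^{(0)}|+2|r|.$$
Since $|y|^2=\omega+2y_0^2=2+O(\zeta)$, we get $|v|^2\ge\frac12-O(\zeta)$. On the other hand, $|R(u)v|\le|\mathcal Ry|+O(|r|)=O(\zeta)$. For small $c$, this contradicts the hypothesis of (a).

For (b), choose $v\neq0$ with $|R(u)v|\le\xi^2|v|$, and set $y^{(i)}=u^{\otimes i}\otimes(1,v)$. Scale $v$ so that $|y|^2=2$, which is possible with $|v|\le1$. Then $y_0=1$, $\omega=0$ and $|r|=O(16^{-q})=O(\xi^4)$.

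For $X_i=C_i^{1/2}(y\otimes I)$, Lemma 4.3 gives $b(X)=\mathbf e+O(\xi^4)$. By (6) and (11), $f(X)=c_0+O(\xi^4)$. Orthonormalizing the blocks changes $X$, and hence $f$, by $O(\xi^4)$. This proves (b).

Adding a constant multiple of $I$ makes $A$ positive semidefinite and only shifts $c_1$.

Finally, let $m\ge3$. In the coordinates $Y+\Xi_i=C_i^{-1/2}X_i$, let $F_i$ be the $i$th diagonal block of the form given by the first two terms of (7). For a large constant $\rho$, put
$$T_i=\rho C_i+F_i,\qquad \Omega_{ij}=\frac{(m-1)(T_i+T_j)-\sum_kT_k}{(m-1)(m-2)}\quad(i\ne j).$$
Then $\sum_{j\ne i}\Omega_{ij}=T_i$. By Lemma 4.1(a) and the smallness of $\mu$, we have $\Omega_{ij}\succeq C'I$ when $\rho$ is large enough. We may therefore use the penalty
$$\Psi(\Xi)=\sum_{i<j}\langle\Xi_i-\Xi_j,\Omega_{ij}(\Xi_i-\Xi_j)\rangle\ \ge C'|\Xi|^2 .$$
With this choice, every diagonal block of $A$ equals $-\rho I$. Adding $\rho I$ finishes the proof. □

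## 5 A matching lower bound

We now construct a pencil whose near-singularity is expensive to detect. Gaussian hard instances and conditioning on adaptive products are familiar from [6, 25]. Here the hidden vector is visible only near one of many parameter values, and we must show that searches at different values cannot share their products.

Let $L=2^s$ be large, and set
$$h=1+gs,\qquad \delta=1/L,\qquad \gamma=1/h^2,\qquad \sigma=L^{-3}.$$
Let $\Theta=\{\theta\in\{\pm h^{-1/2}\}^h:\theta_1>0\}$, which has $t=L^g$ elements. Let $N\ge L^{C_0}$ be a multiple of $Lh^2$, where $C_0$ is a sufficiently large constant. Limits are taken as $L\to\infty$, uniformly in $N$.

Consider matrices $G_0\in\mathbb R^{(1-\delta)N\times N}$ and $G_1,\dots,G_h\in\mathbb R^{(1+\gamma)\delta N\times N}$. Put
$$F_\theta=\Big[G_0;\ \sum_a\theta_aG_a\Big],$$
which has $M=(1+\gamma\delta)N$ rows.

- In the *null model*, all entries are independent $\mathcal N(0,1/N)$ variables.
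- In the *planted model*, draw a null sample, a uniform $\theta\in\Theta$ and a uniform unit vector $w$. Replace $F_\theta$ by $F_\theta(I-(1-\sigma)ww^{\mathrm T})$, keeping $\sum_a\theta'_aG_a$ unchanged for all $\theta'\perp\theta$.

In one *round*, an algorithm submits $v$ and receives $G_av$ for $0\le a\le h$. It then submits $z_0,z_1$ and receives $G_0^{\mathrm T}z_0$ and $G_a^{\mathrm T}z_1$ for $1\le a\le h$.

### 5.1 Indistinguishability of the two models

The first lemma is deterministic. Its hypothesis says that the matrices form a row contraction in the sense of [2, 23].

**Lemma 5.1** *Let $\Gamma_0$ and $\Gamma_{ab}$, $1\le a,b\le h$, be strictly lower triangular $T\times T$ matrices with $\Gamma_0\Gamma_0^{\mathrm T}+\sum_{a,b}\Gamma_{ab}\Gamma_{ab}^{\mathrm T}\preceq I$. Put*
$$\Gamma(\theta)=\sqrt{1-\delta}\,\Gamma_0+\sqrt{(1+\gamma)\delta}\,\sum_{a,b}\theta_a\theta_b\Gamma_{ab}.$$
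*For at least nine tenths of the $\theta\in\Theta$,*
$$\|(I-\Gamma(\theta))^{-1}\|\le6h^2L\exp\big(28T/(tL)\big).$$

*Proof* Let $c=\sqrt{1-\delta}$, $\Omega=(I-c\Gamma_0)^{-1}$ and $\tilde\Gamma_{ab}=\sqrt\delta\,\Omega\Gamma_{ab}$. Then $\|\Omega\|\le2L$. We have the identities
$$\begin{aligned}
(I-c\Gamma_0)(I-c\Gamma_0)^{\mathrm T}-\delta(I-\Gamma_0\Gamma_0^{\mathrm T})&=(cI-\Gamma_0)(cI-\Gamma_0)^{\mathrm T},\\
\Omega(I-c^2\Gamma_0\Gamma_0^{\mathrm T})\Omega^{\mathrm T}&=\Omega+\Omega^{\mathrm T}-I .
\end{aligned}$$
Since $\Omega$ has unit diagonal, they imply
$$\sum_{a,b}\tilde\Gamma_{ab}\tilde\Gamma_{ab}^{\mathrm T}\preceq I,\qquad \sum_{a,b}|\tilde\Gamma_{ab}|^2\le\delta T.\tag{12}$$
Furthermore, $I-\Gamma(\theta)=\Omega^{-1}(I-\tilde\Gamma(\theta))$, where $\tilde\Gamma(\theta)=\sqrt{1+\gamma}\sum\theta_a\theta_b\tilde\Gamma_{ab}$.

Take $r=h^2$. Distinct elements of $\Theta$ satisfy $|\langle\theta,\theta'\rangle|\le1-2/h$. The Gram matrix of the vectors $\theta^{\otimes2r}$ thus has norm at most $1+te^{-4h}\le2$.

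By (12), the squared Frobenius norms of all products of $r$ matrices $\tilde\Gamma_{ab}$ sum to at most $\delta T$. Expanding the $r$th power entry by entry and using $(1+\gamma)^r\le e$, we get
$$\sum_{\theta\in\Theta}|\tilde\Gamma(\theta)^r|^2\le2e\delta T .$$
Hence $|\tilde\Gamma(\theta)^r|^2\le20e\delta T/t$ for at least nine tenths of the $\theta$.

A strictly triangular matrix $B$ satisfies Carleman's inequality $\|(I-B)^{-1}\|\le e^{(1+|B|^2)/2}$. Indeed, the singular values $s_1\ge\dots\ge s_T$ of $I-B$ have product one and sum of squares $T+|B|^2$. Therefore $s_T^{-2}=\prod_{i<T}s_i^2\le e^{1+|B|^2}$.

Apply this with $B=\tilde\Gamma(\theta)^r$ in the identity
$$(I-\tilde\Gamma(\theta))^{-1}=\Big(\sum_{i<r}\tilde\Gamma(\theta)^i\Big)(I-B)^{-1}.$$
Each term of the sum has norm at most $\sqrt e$, and the bound follows. □

**Lemma 5.2** *For any algorithm using $T\le tL\log N/1400$ rounds, the transcripts in the two models have total variation distance at most $0.1+o(1)$.*

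*Proof* Fix the random choices of the algorithm. We may assume that its three sequences of queries are orthonormal. Let them be the columns of $V$, $Z_0$ and $Z_1$. For large $C_0$, we have $(h+1)T\le N^{0.01}$.

For $0\le a\le h$, let column $j$ of $P_a$ be $G_av_j$, projected off the corresponding left queries of rounds $1,\dots,j-1$. Let column $j$ of $Q_a$ be the left response of $G_a$ in round $j$, projected off $v_1,\dots,v_j$. Thus $V^{\mathrm T}Q_a$ is strictly lower triangular, while $Z_0^{\mathrm T}P_0$ and $Z_1^{\mathrm T}P_a$, $a\ge1$, are lower triangular.

In the null model, each new column is, conditionally on the past, a projected Gaussian vector with covariance $1/N$ times the projector. Different $a$ give independent columns. Gaussian tail bounds show that, with probability $1-o(1)$, the Gram matrices of
$$[Q_0,\dots,Q_h],\qquad P_0,\qquad [P_1,\dots,P_h]$$
are within $\nu=N^{-1/3}$ of $I$, $(1-\delta)I$ and $(1+\gamma)\delta I$, respectively. Fix such a transcript. We bound its likelihood ratio from below.

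For $\theta\in\Theta$, put
$$P=\Big[P_0;\sum_a\theta_aP_a\Big],\qquad Q=\Big[Q_0,\sum_a\theta_aQ_a\Big],\qquad Z=\operatorname{diag}(Z_0,Z_1).$$
Conditionally on the transcript, in the null model,
$$F_\theta=PV^{\mathrm T}+ZQ^{\mathrm T}+(I-ZZ^{\mathrm T})F'(I-VV^{\mathrm T}),$$
where $F'$ has independent $\mathcal N(0,1/N)$ entries.

Write $\varkappa=1-\sigma^2$. Given $(\theta,w)$, the planted density relative to the null density is $\sigma^{-M}\exp(-N\varkappa|F_\theta w|^2/(2\sigma^2))$. Put
$$\mathbf a=V^{\mathrm T}w,\qquad \mathbf b=Q^{\mathrm T}w,\qquad \mathbf c=Z^{\mathrm T}P\mathbf a.$$
Integrating over $F'$ gives the likelihood ratio of the transcript:
$$\lambda(\theta,w)=\sigma^{-2T}(1-\varkappa|\mathbf a|^2)^{-(M-2T)/2}
\exp\!\Big(-\frac{N\varkappa}{2\sigma^2}|\mathbf b+\mathbf c|^2-\frac{N\varkappa(|P\mathbf a|^2-|\mathbf c|^2)}{2(1-\varkappa|\mathbf a|^2)}\Big).$$

Let $\mathcal U$ be the span of the columns of $V$ and $Q$, and let $x$ be the projection of $\sqrt Nw$ onto $\mathcal U$. We have $|P\mathbf a|^2=(M/N+O(\nu))|\mathbf a|^2$. Hence, uniformly for $|x|^2\le N^{0.1}$,
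$$\lambda(\theta,w)=(1+o(1))\,\sigma^{-2T}\exp\!\Big(-\frac{N\varkappa}2\big(\sigma^{-2}|\mathbf b+\mathbf c|^2-|\mathbf c|^2\big)\Big).\tag{13}$$

Define a linear map on $\mathcal U$ by
$$\Phi=\big(I+(\sigma^{-1}-1)QQ^{\mathrm T}\big)\big(I+\varkappa QZ^{\mathrm T}PV^{\mathrm T}\big).$$
Using $Q^{\mathrm T}Q=I+O(\nu)$ and expanding, we find on the same set that
$$|\Phi x|^2-|x|^2=N\varkappa\big(\sigma^{-2}|\mathbf b+\mathbf c|^2-|\mathbf c|^2\big)+o(1).\tag{14}$$
The first factor of $\Phi$ has determinant $(1+o(1))\sigma^{-2T}$. The second has determinant one, because
$$\Gamma(\theta):=-\varkappa V^{\mathrm T}QZ^{\mathrm T}P$$
is strictly lower triangular.

This matrix has the form in Lemma 5.1, with
$$\Gamma_0=-\frac{\varkappa V^{\mathrm T}Q_0Z_0^{\mathrm T}P_0}{\sqrt{1-\delta}},\qquad 
\Gamma_{ab}=-\frac{\varkappa V^{\mathrm T}Q_aZ_1^{\mathrm T}P_b}{\sqrt{(1+\gamma)\delta}}.$$
The hypothesis of that lemma holds because $\varkappa^2(1+\nu/\delta)(1+\nu)\le1$ for large $C_0$. The Woodbury identity therefore gives $\|\Phi^{-1}\|\le N^{0.03}$ for at least nine tenths of the $\theta$.

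The density of $x$ is proportional to $(1-|x|^2/N)^{(N-\dim\mathcal U-2)/2}$. On $|x|^2\le N^{0.1}$, it is $1+o(1)$ times the standard Gaussian density. By (13), (14) and the substitution $\zeta=\Phi x$, each of these $\theta$ satisfies
$$\mathbb E_w\lambda(\theta,w)\ge(1-o(1))\Pr\{|\Phi^{-1}\zeta|^2\le N^{0.1}\}=1-o(1),$$
where $\zeta$ is standard Gaussian on $\mathcal U$.

Thus the full likelihood ratio $\lambda=\mathbb E_{\theta,w}\lambda(\theta,w)$ is at least $0.9-o(1)$, with null probability $1-o(1)$. The total variation distance equals $\mathbb E_{\rm null}(1-\lambda)_+$, which proves the lemma. □

### 5.2 A pencil that separates the models

In this subsection, $\tilde O$ hides powers of $\log L$.

**Lemma 5.3** *There is a $g$-parameter pencil $R(u)$ with $\tilde O(LN)$ columns, and a number $\xi=L^{-1}(\log L)^{-C}$, such that:*

(a) *the coefficients have norm at most one whenever all $\|G_a\|\le6$, an event of probability $1-o(1)$ in both models;*

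(b) *in the null model, with probability at least $0.98$, $\sigma_{\min}(R(u))\ge\xi$ for all $u$;*

(c) *in the planted model, with probability $1-o(1)$, $\sigma_{\min}(R(u))\le\xi^2$ for some $|u|\le1/16$.*

*A product with a coefficient or its transpose takes $O(h)$ rounds.*

*Proof* Enumerate $\{\pm1\}^s$ as $\phi_0,\dots,\phi_{L-1}$, and put $x_k=k/(16hL)$. The unknowns are vectors $y_1,\dots,y_h$ and $v_{j,k}$ in $\mathbb R^N$, where $1\le j\le g$ and $0\le k<L$. We also index $y_2,\dots,y_h$ as $y_{j,i}$, with $1\le j\le g$ and $1\le i\le s$. The block rows of the pencil are
$$\begin{gathered}
(u_j-x_k)v_{j,k},\qquad 
L^{-1/2}\Big(y_1-\sum_kv_{j,k}\Big),\qquad 
L^{-1/2}\Big(y_{j,i}-\sum_k\phi_{k,i}v_{j,k}\Big),\\
G_0y_a,\qquad \sum_aG_ay_a .
\end{gathered}$$
When all $\|G_a\|\le6$, the coefficients have norm $O(h)$. We divide by this bound at the end of the proof. The claim about rounds is clear.

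We use three Gaussian estimates [10, 16]. Let $G$ be a $p\times p'$ standard Gaussian matrix.

- If $p\ge p'$, its singular values lie between $\sqrt p-\sqrt{p'}-\tau$ and $\sqrt p+\sqrt{p'}+\tau$, except with probability $2e^{-\tau^2/2}$.
- For fixed $S$, $\|GS\|\le(\sqrt p+\tau)\|S\|+|S|$, except with probability $e^{-\tau^2/2}$.
- If $p\ge p'+2$, then $\mathbb E|G^\dagger|^2=p'/(p-p'-1)$.

The first estimate gives (a). Let $\Pi$ project onto $\ker G_0$, which has dimension $\delta N$. In the null model, with probability at least $0.98$, we have $\|G_0^\dagger\|=O(L)$ and $|G_0^\dagger|^2=O(NL)$, together with
$$\|G_a\Pi\|=O(\sqrt\delta),\qquad \|G_aG_0^\dagger\|=O(\sqrt L),\qquad 
\Big|\sum_a\theta_aG_a\Pi z\Big|\ge\tfrac15\gamma\sqrt\delta\,|\Pi z|\tag{15}$$
for all $a\ge1$, $\theta\in\Theta$ and $z$. The bounds in (15) follow by conditioning on $G_0$ and taking a union bound.

Suppose the block rows have total norm $\rho$. Let $x_{k_j}$ be a grid point nearest to $u_j$, and put $\vartheta=(1,\phi_{k_1},\dots,\phi_{k_g})\in\sqrt h\,\Theta$. Cauchy–Schwarz gives
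$$\sum_{k\ne k_j}|v_{j,k}|\le\rho\Big(\sum_{k\ne k_j}|u_j-x_k|^{-2}\Big)^{1/2}=\tilde O(L\rho).$$
Therefore $e_a=y_a-\vartheta_ay_1$ satisfies $|e_a|=\tilde O(L\rho)$ and $|G_0e_a|\le2\rho$.

Decomposing $e_a=\Pi e_a+G_0^\dagger G_0e_a$ and using (15), we obtain $|G_ae_a|=\tilde O(\sqrt L\rho)$. The last block row now yields $|\sum_a\vartheta_aG_ay_1|=\tilde O(\sqrt L\rho)$.

Decompose $y_1$ in the same way. The last two bounds of (15) give $|\Pi y_1|=\tilde O(L\rho)$, and $|G_0^\dagger G_0y_1|=O(L\rho)$. Thus the entire vector of unknowns has norm $\tilde O(L\rho)$. This proves (b).

In the planted model, choose the $k_j$ so that $\vartheta=\sqrt h\,\theta$. Set $u_j=x_{k_j}$, $y_a=\vartheta_aw$ and $v_{j,k_j}=w$, and let the other $v_{j,k}$ vanish. Only the Gaussian rows are nonzero. With probability $1-o(1)$, their norm is $O(\sqrt h\,\sigma)$. Since $\sigma=L^{-3}$, this proves (c). □

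### 5.3 The lower bound for MAXBET

**Theorem 4** *Fix $m\ge2$ and $\ell\ge1$. There is a constant $C$ with the following property. Let $0<\varepsilon\le1/C$, and let the block sizes satisfy $n_{\min}\ge\varepsilon^{-C}$. Then there is a family of positive semidefinite matrices of norm at most one, all identical outside $A_{12}$ and $A_{21}$, for which any randomized algorithm that finds an $\varepsilon$-maximizer with probability at least $2/3$ on every member needs, in the worst case, at least*
$$\frac{\varepsilon^{-\kappa}\log n_{\min}}{\log^C(1/\varepsilon)}\tag{16}$$
*products with $A_{12}$ or $A_{21}$. For $m\ge3$, the same holds for a family of symmetric matrices with zero diagonal blocks.*

*Proof* Choose $L$ to be the largest power of two for which the number $\xi$ in Lemma 5.3 satisfies $\xi^2\ge C'\varepsilon$, where $C'$ is a large constant. Then $L\ge\varepsilon^{-1/2}/\log^{O(1)}(1/\varepsilon)$.

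Apply Theorem 3 to the pencil of Lemma 5.3 and divide by the norm bound. The resulting blocks have order at most $L^{O(1)}N$. For large $C$, we can choose an admissible $N\ge\max\{L^{C_0},\sqrt{n_{\min}}\}$ for which this order is at most $n_{\min}$. Enlarge the blocks to the prescribed sizes by Lemma 2.1. The family consists of the instances with all $\|G_a\|\le6$.

By Theorem 3 and Lemma 5.3, there is a known threshold $\tau$ with two properties. In the null model, $f_*\le\tau$ with probability at least $0.98$. In the planted model, $f_*>\tau+\varepsilon$ with probability $1-o(1)$.

Run the algorithm, stopping at its query budget, and evaluate $f$ at its output with $O(1)$ further products. Declare the model planted if the output is feasible and its value exceeds $\tau$. This happens with probability at most $0.02$ in the null model and at least $2/3-o(1)$ in the planted model.

By Lemma 5.2, this test must use more than $L^{g+1}\log N/1400$ rounds. Each product takes $O(h)=O(\log L)$ rounds. Since $g+1=2\kappa$, we obtain (16). □

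**Corollary 5.1** *Under the assumptions of Theorem 4, consider a method built from SCF sweeps with exact eigensolvers, restarts, and exact global solution of projected problems on spans of earlier iterates. Starting points may depend on the known blocks and on all earlier computations. If the method finds an $\varepsilon$-maximizer with probability at least $2/3$ on every member of the family, then its worst-case total number of sweeps and starts is at least a constant multiple of* (16).

*Proof* The update of block $i$ in [21, Algorithm 1] uses only $A_{ii}$, the current $X_i$ and $\sum_{j\ne i}A_{ij}X_j$. A sweep thus needs $O(1)$ products with $A_{12}$ and $A_{21}$. Updating the projected matrix needs $O(1)$ such products for each new iterate. □

**Remark 1** Approximate self-consistency is much cheaper. By [21, equation (32)], a block update increases $f$ by at least the amount by which the old block fails to maximize the trace in its own eigenvalue problem. Since $|f|\le m\ell$, one of the first $O(1/\varepsilon)$ sweeps has all these defects below $\varepsilon$. In contrast, $\kappa>1$ for every pair with $m\ge2$ other than $(m,\ell)=(2,1)$ and $(3,1)$.

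## 6 Concluding remarks

For fixed $m\ge2$ and $\ell$, the strategy of computing eigenvectors and then projecting view by view can be made global with a number of products logarithmic in $n$. For large views, its optimal exponent in the accuracy is $\kappa=(D-1)/2$, where $D$ counts the multipliers modulo orthogonal similarity. The same exponent holds for MAXDIFF with at least three views. With two views, MAXDIFF reduces to a singular value problem.

These are worst-case results about products. The powers of $\log(1/\varepsilon)$ in the two bounds are not matched, and the growth of the constants with $m$ and $\ell$ is not tracked. The cost of the geometric computations and of solving the projected problems is not counted, and Algorithm 1 has not been tested numerically. It remains open which assumptions on multi-view data allow an exponent independent of $m$ and $\ell$.
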